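# Conditional and Statistical-Query Lower Bounds on the Cost of Data-Driven Covariance Floors in Multivariate Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For univariate Gaussian mixtures, Biernacki and Castellan obtain a lower confidence bound on the variances by sorting the sample. We study the cost of such a bound on covariance eigenvalues in fixed dimension $d$, when each component generates at least $m$ of the $n$ observations and the bound must remain informative on overfitted mixtures. For $d<m\le 3d/2$, we prove that any bound of inverse polynomial size yields an algorithm of essentially the same cost for planted $k$-SUM, with $k=\lfloor m/(m-d)\rfloor$. If the time exponent of that problem at polynomial moduli tends to infinity with $k$, then for $m=d+1$ the time exponent of the bound tends to infinity with $d$. For statistical-query procedures, we prove unconditionally that order $(n/m^2)^d$ queries are necessary. This is sharp up to logarithms when $m=\lceil n^\gamma\rceil$, $0<\gamma<1/2$.

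**Key words and phrases.** Multivariate Gaussian mixture, degeneracy, non-asymptotic bound, average-case reduction, statistical query.

## 1 Introduction

The likelihood of a Gaussian mixture diverges when a component collapses onto a few observations. The usual remedy is to constrain the variances, either relative to each other [16] or by a deterministic floor [22]. Biernacki and Castellan [3] proposed reading the floor from the data. Under the assumption of Policello [21] that each component generates at least two observations, their univariate floor has three properties:

- it lies below all true variances with prescribed probability, at every sample size;
- it exceeds a negative power of $n$ with probability tending to one, under every mixture;
- it costs one sort of the sample.

They list the multivariate case as future work, and return to it in [4].

In dimension $d$, the natural extension examines all subsets of $d+1$ observations and looks for one that is nearly coplanar. Worst-case hardness results for this search are classical [11, 13, 18], and related results cover subspace recovery [15] and random points on a curve over a finite field [5]. They do not settle the statistical question. Their instances are specially arranged point sets, whereas a confidence bound only has to be right on most Gaussian samples and need not search for anything. The hardness results for learning Gaussian mixtures in [7, 10, 14] do concern Gaussian samples, but they let the dimension and the number of components grow.

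The present work gives two lower bounds that apply with two components in fixed dimension. Both concern overfitted mixtures, such as a single Gaussian fitted with two components. The first applies to arbitrary algorithms and to latent sizes close to $d$. It is a reduction from planted $k$-SUM, so the resulting time bound is conditional on the hardness of that problem. The second is unconditional and applies to any latent size, but only to procedures that see the data through approximate averages. For latent sizes $n^\gamma$ with $0<\gamma<1/2$, we match it up to logarithms.

Section 2 defines valid floors and recalls the exhaustive one. Section 3 states the results, and Section 4 discusses their scope. Proofs and lemmas are in Appendices A and B.

## 2 Linking latent sizes with covariance floors

### 2.1 Valid floors

Fix $d\ge2$, $g\ge2$ and $\alpha\in(0,1)$. The observations $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. with density

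$$f(\cdot;\theta)=\sum_{l=1}^g\pi_l\,\phi(\cdot;\mu_l,\Sigma_l).$$

The weights are positive and the covariance matrices are positive definite. As in [3], the parameter space $\Theta$ allows components to coincide. Put $\lambda(\theta)=\min_l\lambda_{\min}(\Sigma_l)$. Let $N_l$ be the latent number of observations from component $l$ and, for $m>d$, let

$$\mathcal Z_m=\{N_l\ge m,\ l=1,\dots,g\}.$$

A *floor* is a sequence of possibly randomized statistics $B_n\ge0$. It is *valid* if

$$\mathbb P_\theta\big(\lambda(\theta)\ge B_n\mid\mathcal Z_m\big)\ge1-\alpha\qquad\text{for all }\theta\in\Theta,\ n\ge gm.\tag{1}$$

The floor that ignores the data, and returns $1$ with probability $\alpha$ and $0$ otherwise, is valid. A useful floor must do better than this.

We call $\theta^0$ *overfitted* if $f_0=f(\cdot;\theta^0)$ is also a mixture of $g-1$ Gaussians. This situation arises whenever the number of components tried exceeds the true one.

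### 2.2 The exhaustive floor

For $I\subset\{1,\dots,n\}$, let $S_I=\sum_{i\in I}(X_i-\bar X_I)(X_i-\bar X_I)^\top$. Write $\chi^2_d(1-\alpha)$ for the chi-square quantile of order $1-\alpha$. The following benchmark is in the spirit of [3, 4], and no novelty is claimed for it.

**Proposition 1.** *The floor*

$$B_n^\circ=\min_{|I|=d+1}\lambda_{\min}(S_I)\big/\chi^2_d(1-\alpha)$$

*is valid for every $m>d$. For every $\theta\in\Theta$ and $A>2d+2$, we have $\mathbb P_\theta(B_n^\circ>n^{-A})\to1$.*

So validity and polynomial size are compatible, at the price of examining $O(n^{d+1})$ subsets. The question is whether a different floor can be much cheaper.

## 3 Lower bounds on the cost of a floor

### 3.1 Arbitrary algorithms

Algorithms are randomized random-access machines with words of $O(\log n)$ bits. Each real coordinate is supplied as a stream of binary digits, of which the algorithm may read as many as its running time allows.

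In *planted $k$-SUM with modulus $M$*, a $k$-subset $S\subset\{1,\dots,n\}$ is drawn uniformly. Then $a\in\mathbb Z_M^n$ is drawn uniformly subject to $\sum_{i\in S}a_i=0$. The task is to recover $S$ from $a$. We use the moduli

$$M_K=2^{K\lceil\log_2n\rceil}\asymp n^K,\qquad K>k,$$

which belong to the sparse regime studied in [1].

**Proposition 2.** *Fix $d<m\le3d/2$ and an integer $A\ge1$. Put $k=\lfloor m/(m-d)\rfloor$ and $K=d(m-d)(A+3)$. Suppose that a valid floor is computable in time $T(n)$ and that*

$$\limsup_{n\to\infty}\mathbb P_{\theta^0}(B_n>n^{-A})>\alpha\tag{2}$$

*for some overfitted $\theta^0$ with rational entries. Then an algorithm running in time $(T(n)+n)(\log n)^{O(1)}$ solves planted $k$-SUM with modulus $M_K$, with probability bounded away from zero along an infinite sequence of values of $n$.*

The proof is in Appendix A. To deduce a time bound, we use the following unproved hypothesis.

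**(H)** For every $c$ there is $k_0$ such that, for all integers $K>k\ge k_0$, every algorithm running in time $O(n^c)$ solves planted $k$-SUM with modulus $M_K$ with probability tending to zero.

**Corollary.** *Assume (H). For every $c\ge1$ there is $\delta>0$ with the following property. If $d<m\le(1+\delta)d$, in particular if $m=d+1$ and $d\ge1/\delta$, then every valid floor computable in time $O(n^c)$ satisfies*

$$\limsup_{n\to\infty}\mathbb P_{\theta^0}(B_n>n^{-A})\le\alpha$$

*for every $A$ and every overfitted $\theta^0$ with rational entries.*

Indeed, apply (H) with exponent $c+1$ and take $\delta=1/\max(k_0,2)$.

**Remarks**

- The constant $\alpha$ cannot be lowered, since the floor that ignores the data attains it. Rationality of $\theta^0$ is used only to simulate $f_0$.
- If planted $k$-SUM needs time $n^{\Omega(k)}$ in the sense of (H), Propositions 1 and 2 show that the optimal time exponent for $m=d+1$ is of order $d$.
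- We do not assume the classical exponent $\lceil k/2\rceil$, which has been beaten for $k=3$ [2] and for odd $k$ [8]. To our knowledge, the best exponents still grow linearly with $k$. The lattice-based hardness result of [5] concerns small moduli and does not establish (H).
- The proof rests on an exact identity, Lemma 1. Gaussian points conditioned on random affine relations form a conditionally i.i.d. sample from a random singular Gaussian. An arithmetic relation can thus be turned into a mixture component, to which (1) applies.

### 3.2 Floors computed from averages

Moment methods and EM iterations use the data through averages. The standard model for such procedures is the statistical-query oracle VSTAT of [12]. A *$Q$-query floor* is a randomized procedure that adaptively chooses at most $Q$ measurable functions $h:\mathbb R^d\to[0,1]$ and then returns $B\ge0$. For each $h$, it receives an answer within

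$$\Delta_n(p)=\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}$$

of $p=\mathbb E_\theta h(X_1)$. Such an answer is called *admissible*. Computation between queries is free.

Given a latent partition in $\mathcal Z_m$, a sample average estimates a mean under the weights $N_l/n\ge m/n$. Accordingly, a query floor is *valid* if $\mathbb P(\lambda(\theta)\ge B)\ge1-\alpha$ for every $\theta$ with all weights at least $m/n$ and every admissible answering rule.

**Proposition 3.** *Let $\theta^0$ be overfitted. There is a constant $C$, depending only on $\theta^0$, such that for all $m>d$, $n\ge gm$ and $Q\ge1$, every valid $Q$-query floor satisfies*

$$\mathbb P(B>0)\le\alpha+C\,Q\,(m^2/n)^d$$

*when it receives the exact means under $\theta^0$.*

**Proposition 4.** *Let $m=\lceil n^\gamma\rceil$ with $0<\gamma<1/2$, and put $s=m^2/(n\log^3n)$. There is a valid query floor making $O\big((n/m^2)^d\log^{4d}n\big)$ non-adaptive queries which, for each fixed $\theta$ and all large $n$, returns $s^2$ on any admissible answers. When fed with sample averages, it satisfies (1) and returns $s^2$ with $\mathbb P_\theta$-probability tending to one.*

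**Remarks**

- For fixed $m$, order $n^d$ queries are needed merely to return a positive number with probability exceeding $\alpha$ by a constant.
- For $m=\lceil n^\gamma\rceil$ with $0<\gamma<1/2$, the query exponent is exactly $d(1-2\gamma)$.
- The closest result we know is [9]. For high-dimensional noiseless regression, it shows that efficient query algorithms need a sample size quadratic in the inverse proportion of inliers. The factor $m^2/n$ reflects the same phenomenon. Here the dimension is fixed, and the sharp exponent comes from the Radon transform inequality of Oberlin and Stein [20].

## 4 Discussion

The statistical guarantees of the univariate floor extend to every dimension. Under (H), its low cost does not extend when the latent size is $d+1$. In the query model, a stronger assumption on the partition reduces the cost at the rate given by Propositions 3 and 4.

The obstacle is the unknown orientation of a thin component. If the covariance matrices are diagonal, the minimum of the $d$ coordinatewise bounds of [3] is valid and costs $d$ sorts. Our results also concern only the guarantee (1). They do not prevent the use of a deterministic floor for consistent estimation, and they give no lower bound at a fixed mixture with $g$ distinct components.

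For $m>3d/2$, our only lower bound is in the query model. That model does not contain all algorithms, and restricted models can mispredict the cost of subspace problems [17]. A reduction covering these larger latent sizes remains open.

## A Proofs of propositions

Throughout, $\Gamma$ denotes a matrix with independent standard normal entries, $\varphi$ is the standard Gaussian density in the relevant dimension, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The smallest singular value is written $s_{\min}$, and $\mathbf 1$ is the vector of ones.

### Proof of Proposition 1

Condition on a partition in $\mathcal Z_m$. Take a component and a unit eigenvector $v$ attaining $\lambda(\theta)$, and let $I$ index $d+1$ observations of that component. Then $\lambda_{\min}(S_I)\le v^\top S_Iv$, and $v^\top S_Iv/\lambda(\theta)$ is chi-square with $d$ degrees of freedom. This gives (1).

For any fixed $I$ of size $d+1$, write $S_I=(X_IH)(X_IH)^\top$. Here $X_I$ has the observations as columns, and the columns of $H$ are an orthonormal basis of $\mathbf 1^\perp$. The density $f(\cdot;\theta)$ is bounded by a multiple of a centered isotropic Gaussian density. Hence, with $\Gamma$ of size $d\times d$,

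$$\mathbb P_\theta\big(\lambda_{\min}(S_I)\le\varepsilon^2\big)\le C\,\mathbb P\big(s_{\min}(\Gamma)\le C\varepsilon\big)\le C'\varepsilon.$$

For the last inequality, $s_{\min}(\Gamma)\le x$ forces some row to lie within $\sqrt d\,x$ of the span of the others, and each such distance is the modulus of a standard normal variable. A union bound over $I$ concludes. □

### Proof of Proposition 2

We turn a list $a$ into a sample of size $n$ and test whether $B_n>n^{-A}$. The use of rejection sampling to reach a prescribed distribution follows the practice of average-case reductions in statistics; see [6].

**Step 1: constants.** Put

$$r=m-d,\qquad D=dr,\qquad q=2^{(A+3)\lceil\log_2n\rceil},\qquad\tau=n^{-A-2}.$$

Then $M_K=q^D$ and $q\tau\ge n$. Choose integers $m_1,\dots,m_k\ge r$ with sum $m$, and choose $\delta>0$ such that the limit superior in (2) exceeds $\alpha+3\delta$.

Let $V$ be a uniformly distributed $m\times r$ matrix with orthonormal columns in $\mathbf 1^\perp$. Split its rows into blocks $V_j$ of size $m_j\times r$. Each block has rank $r$ almost surely. Indeed, $V$ is obtained by orthonormalizing $r$ standard Gaussian vectors of $\mathbf 1^\perp$, and the projection of $\mathbf 1^\perp$ on $m_j<m$ coordinates is onto.

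Call $V$ *good* if $\min_js_{\min}(V_j)\ge\eta(1+U_0)$, where $U_0$ is an independent uniform variable on $[0,1]$. (The random threshold only simplifies Step 6.) Choose rational $\eta>0$ and $R>1$ such that

$$\mathbb P(V\text{ is not good})\le\delta/2,\qquad\mathbb P(\|\Gamma\|>R-1)\le\delta/2,$$

with $\Gamma$ of size $d\times m$. Put $L=2kR$ and $\chi(y)=\min\{1,(R-\|y\|)_+\}$.

Given $V$, let $h_j$ be the density of $\Gamma V_j$, with $\Gamma$ of size $d\times m_j$. If $V$ is good, then $h_j\le\eta^{-D}$, and $h_j$ has a Lipschitz constant bounded in terms of $\eta$ and $D$. Finally, choose a rational $\rho>0$ such that

$$\rho\le(\eta/L)^D\qquad\text{and}\qquad\rho\varphi\chi\le\tfrac12f_0^{\otimes m_j}\ \text{ on }\mathbb R^{d\times m_j}\text{ for all }j.$$

This is possible because $\chi$ has compact support. None of $\eta,R,L,\rho$ depends on $n$.

**Step 2: the construction.** Fix disjoint index sets $G_1,\dots,G_k\subset\{1,\dots,n\}$, each of size $\lfloor n/m\rfloor$. Draw $V$. Each $i\in G_j$ will produce a $d\times m_j$ block $Y_i$. If $V$ is not good, draw the blocks independently from $f_0^{\otimes m_j}$. Otherwise proceed independently for each $i\in G_j$ as follows.

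1. Draw $U_i$ uniformly in $[0,1/q)^D$. Reduce $L\{(a_i/q,a_i/q^2,\dots,a_i/q^D)+U_i\}$ modulo $L$ into $[-L/2,L/2)^D$, and arrange the result as a $d\times r$ matrix $W_i$.
2. Draw $Y_i$ from the law of $\Gamma$ given $\Gamma V_j=W_i$. Explicitly, $Y_i=W_iV_j^++\Gamma(I-V_jV_j^+)$, where $V_j^+=(V_j^\top V_j)^{-1}V_j^\top$.
3. Accept $Y_i$ with probability $\rho L^Dh_j(W_i)\chi(Y_i)$. If it is rejected, replace it by an independent draw from the density proportional to $f_0^{\otimes m_j}-\rho\varphi\chi$.

Collect the columns of all blocks and complete them to $n$ points by independent draws from $f_0$. Permute the points uniformly and add independent $\mathcal N(0,\tau^2I)$ noise to each. The *test* returns $1$ if $B_n>n^{-A}$ on this sample.

Since $\|W_i\|=\|Y_iV_j\|\le\|Y_i\|$ in item 2,

$$\text{acceptance implies }\|W_i\|<R.\tag{3}$$

**Step 3: uniform entries.** If $a_i$ is uniform, then $W_i$ is uniform on its cube. To see this, write $a_i=\sum_{t=0}^{D-1}b_tq^t$ in base $q$. Modulo $1$, coordinate $t$ of $W_i/L$ equals $b_{t-1}/q+U_{i,t}$ plus a function of $b_0,\dots,b_{t-2}$. It is therefore uniform given the preceding coordinates.

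The accepted part of the law of $Y_i$ then has density $\rho\varphi\chi$, and the replacement supplies exactly the remainder of $f_0^{\otimes m_j}$. Thus a uniform entry produces a block with law $f_0^{\otimes m_j}$, whatever $V$ is.

For $y\in\mathbb R^{d\times m}$, let $\Psi_n(y)$ be the probability that $B_n>n^{-A}$ when the columns of $y$ and $n-m$ independent draws from $f_0$ are permuted and perturbed as in Step 2. For a finite measure $\mathcal M$, write $\Psi_n(\mathcal M)=\int\Psi_n\,d\mathcal M$ and let $|\mathcal M|$ be its mass. On a uniform list, the test returns $1$ with probability

$$p_n=\Psi_n(f_0^{\otimes m})=\mathbb P_{\theta^0}(B_n>n^{-A})+O(n\tau),\tag{4}$$

because $\nabla f_0$ is integrable.

**Step 4: planted entries.** Condition on $S$ having one element in each $G_j$, an event whose probability tends to $k!/m^k$. Relabel these elements $1,\dots,k$. By Step 3, all other blocks consist of i.i.d. draws from $f_0$, independent of $Y=(Y_1,\dots,Y_k)\in\mathbb R^{d\times m}$.

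The map $a\mapsto(a/q,\dots,a/q^D)$ modulo $1$ is a homomorphism on $\mathbb Z_{q^D}$. Hence $\sum_jW_j=e$ modulo $L$, where $e=L\sum_jU_j=O(1/q)$.

Replace $W_k$ by $W_k-e$, reduced modulo $L$. We claim that this changes the law of the final sample by $o(1)$ in total variation. If the shift crosses the boundary of the cube, both versions are rejected, by (3). Otherwise, using the same $\Gamma$, the two proposals and the two acceptance probabilities differ by $O(1/q)$. After the Gaussian noise is added, a shift of this size costs $O(1/(q\tau))=o(1)$ in total variation.

We may therefore take $W_1,\dots,W_k$ uniform subject to having sum zero modulo $L$. Any $k-1$ of them are independent and uniform. We split the law of $Y$ into two parts.

*All $k$ blocks are accepted.* Fix a good $V$. By (3) and $L=2kR$, the sum of the $W_j$ is then zero as a real matrix. Put $\bar\chi(y)=\prod_j\chi(y_j)$, and split a $d\times m$ matrix $\Gamma$ into column blocks $\Gamma_j$ of widths $m_j$. For bounded measurable $F$, the expectation of $F(Y)$ restricted to this event is

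$$\rho^kL^D\int\prod_{j=1}^kh_j(w_j)\ \mathbb E\big[(F\bar\chi)(\Gamma)\mid\Gamma_jV_j=w_j\text{ for all }j\big]\,dw_1\cdots dw_{k-1},$$

where $w_k=-\sum_{j<k}w_j$. The integral may be taken over the whole space, since its integrand vanishes unless all $\|w_j\|<R$.

The product of the $h_j$ is the joint density of $(\Gamma_1V_1,\dots,\Gamma_{k-1}V_{k-1},\Gamma V)$ at $(w_1,\dots,w_{k-1},0)$. The matrix $\Gamma V$ is standard Gaussian, and the law of $\Gamma$ given $\Gamma V=0$ is that of $\Gamma(I-VV^\top)$. So the expression equals

$$\beta\,\mathbb E\big[(F\bar\chi)(\Gamma(I-VV^\top))\mid V\big],\qquad\beta=\rho^kL^D(2\pi)^{-D/2}.$$

The constant $\beta$ does not depend on $V$. Let $\mathcal G$ be the unconditional law of $\Gamma(I-VV^\top)$. Integrating over the event that $V$ is good shows that this part of the law of $Y$ is $\beta\mathcal G'$, where $\mathcal G'\le\mathcal G$. Moreover $|\mathcal G'|\ge1-\delta$, by the choice of $\eta$ and $R$.

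*The remaining cases.* Let $\mathcal H$ be the rest of the law of $Y$. The event that $V$ is not good contributes at most $f_0^{\otimes m}$. If block $j$ is rejected, it is replaced by an independent draw with density at most $2f_0^{\otimes m_j}$. Without restriction to this rejection, the other blocks have joint law $f_0^{\otimes(m-m_j)}$. The rejection of block $j$ thus contributes at most $2f_0^{\otimes m}$. Consequently $\mathcal H$ has a density $b\le2k+1$ with respect to $f_0^{\otimes m}$.

**Step 5: the test has constant advantage.** By Lemma 1, a draw from $\mathcal G$ consists, after the noise is added, of $m$ conditionally i.i.d. points from a Gaussian whose smallest covariance eigenvalue is $\tau^2<n^{-A}$. The other points follow $f_0*\mathcal N(0,\tau^2I)$, a mixture of $g-1$ Gaussians with fixed weights. Lemma 2 gives

$$\Psi_n(\mathcal G')\le\Psi_n(\mathcal G)\le\alpha+o(1).$$

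Now consider $\mathcal H$. After the permutation and before the noise, the corresponding measure on samples has a density with respect to $f_0^{\otimes n}$. This density is the average of $b(X_{i_1},\dots,X_{i_m})$ over ordered tuples of distinct indices. Its mean is $|\mathcal H|$. Its variance is at most $(2k+1)^2m^2/n$, since two random tuples intersect with probability at most $m^2/n$. Hence

$$\Psi_n(\mathcal H)=|\mathcal H|\,p_n+o(1).$$

Since $|\mathcal H|=1-\beta|\mathcal G'|$,

$$p_n-\Psi_n(\beta\mathcal G'+\mathcal H)\ge\beta\{(1-\delta)p_n-\alpha\}-o(1).$$

By (4), this is at least $2\beta\delta-o(1)$ along an infinite sequence of values of $n$.

**Step 6: finite precision.** Let $\zeta$ be a power of two of order $\tau n^{-2}$. Because of the final noise, replacing all binary digits below $\zeta$ by fair bits changes the law of the sample by $O(n\zeta/\tau)=o(1)$ in total variation. These bits can be drawn when the floor reads them. It remains to produce the leading digits.

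The replacement in item 3 is sampled by rejection from $f_0^{\otimes m_j}$, each trial succeeding with probability at least $1/2$. Outside an event of probability $o(1)$, uniformly in $a$, the construction therefore uses $O(n\log n)$ uniform or Gaussian variables, all of modulus $O(\log n)$, and the Gaussian matrix defining $V$ has smallest singular value at least $1/n$.

Each computed quantity is then a bounded composition of elementary operations that amplify errors by at most a power of $n$. There are three kinds of discontinuity: the reduction modulo $L$, which is harmless by (3); comparisons with independent uniform variables; and the final rounding of Gaussian variables of variance $\tau^2$. With $C\log n$ bits and $C$ large, each comparison or rounding is affected with probability $O(n^{-2})$. So all leading digits are reproduced with probability $1-o(1)$.

The implemented test runs in time $(T(n)+n)(\log n)^{O(1)}$. For infinitely many $n$, it distinguishes a uniform list from a list planted as in Step 4 with advantage at least $\beta\delta$. Lemma 3 then recovers $S$ with probability bounded away from zero. The event conditioned on in Step 4 also has probability bounded away from zero, which completes the proof. □

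### Proof of Proposition 3

Write $f_0$ as a mixture of $g-1$ Gaussians with smallest weight $\pi_*$. Put $\kappa=m/n$ and $w=n\kappa^2=m^2/n$. By enlarging $C$, we may assume $w\le\min(1/8,\pi_*/2)$. Note that $\kappa\le w$.

Take $\sigma$, $\tau$ and the random Gaussian law $\nu$ of Lemma 4. The mixture $(1-\kappa)f_0+\kappa\nu$ has $g$ components, all weights at least $\kappa$, and smallest eigenvalue at most $\tau^2$.

Fix a query $h$, and put

$$p=\int hf_0,\qquad y=\int h\,d\nu,\qquad p'=(1-\kappa)p+\kappa y.$$

We bound the probability, over $\nu$, that $p$ is not an admissible answer for this mixture. Replacing $h$ by $1-h$ if necessary, assume $p\le1/2$. If $p=0$, then $y=0$ and the answer is admissible. Otherwise $p'(1-p')\ge p/8$, so inadmissibility implies

$$|y-p|>\sqrt{p/(8w)}.$$

The right side is at least $p$. This forces $y>\sqrt{p/(8w)}$, and hence $p<8w$ because $y\le1$. By Markov's inequality and Lemma 4, the probability of inadmissibility is at most

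$$Cp^d(8w/p)^{(d+1)/2}=Cp^{(d-1)/2}(8w)^{(d+1)/2}\le C(8w)^d.$$

For each $\nu$, use the rule that answers $p$ when this is admissible, and $p'$ otherwise. Fix the internal randomness of the floor. Its run on exact answers under $f_0$ makes at most $Q$ queries, none depending on $\nu$. The run under the rule for $\nu$ is identical, except with probability at most $CQ(8w)^d$ over $\nu$.

By validity, the latter run returns $B>\tau^2$ with probability at most $\alpha$. On exact answers under $f_0$, therefore,

$$\mathbb P(B>\tau^2)\le\alpha+CQ(8w)^d.$$

The constant does not depend on $\tau$. Let $\tau\to0$. □

### Proof of Proposition 4

Put $\kappa=m/n$, $R=\log n$ and $t=n/\log^2n$. We allow the larger tolerance $\Delta_t$. Choose an integer $J\ge1$ with $(J+1)(1-2\gamma)>1$. Let $\psi$ and $c_0$ be as in Lemma 5, and put $c_1=c_04^{-J-2}$.

Let $v$ range over an $(s/R)$-net of the unit sphere. Let $u$ range over a grid of $[-4R,4R]$ with mesh $c_0s/(2g\|\psi'\|_\infty)$. Query the indicator of $\{\|x\|>R\}$ and, for every $(v,u)$, the positive and negative parts of

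$$x\mapsto\psi\big((u-v^\top x)/s\big).$$

This makes $O((R/s)^d)$ queries, as claimed. Return $s^2$ if the following three conditions hold, and $0$ otherwise:

- (a) the answer for the indicator is at most $\kappa/10$;
- (b) every other answer is at most $s\sqrt{\log n}$;
- (c) for every $(v,u)$, the two answers differ by at most $c_1\kappa$.

Below a threshold on $n$ depending only on $d,g,\gamma,\alpha$, always return $0$.

*Validity.* Suppose that all weights are at least $\kappa$, that $\lambda(\theta)<s^2$, and that (a) and (b) hold. We show that (c) fails.

An answer $z$ for a mean $p$ satisfies $p\le2z+3/t$. By (a), the mixture puts mass at most $\kappa/4$ outside the ball of radius $R$. Each component therefore puts mass at least $3/4$ inside it. This gives $\|\mu_l\|\le R$ and $\lambda_{\max}(\Sigma_l)\le4R^2$. By (b), the error in every other answer is

$$O\Big(\big(s\sqrt{\log n}/t\big)^{1/2}+1/t\Big)=o(\kappa),\tag{5}$$

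uniformly in $\theta$.

Choose $v$ in the net within $s/R$ of a unit eigenvector attaining $\lambda(\theta)$. The corresponding component has standard deviation at most $3s$ in direction $v$. Put $\sigma_l^2=v^\top\Sigma_lv+s^2$. Differentiating a Gaussian convolution $J$ times gives

$$F(u):=\mathbb E_\theta\,\psi\Big(\frac{u-v^\top X_1}{s}\Big)=\sum_la_l\,\psi\Big(\frac{u-v^\top\mu_l}{\sigma_l}\Big),\qquad a_l=\pi_l\Big(\frac s{\sigma_l}\Big)^{J+1}.\tag{6}$$

Here $a:=\max_la_l\ge4^{-J-1}\kappa$ and $s\le\sigma_l\le3R$. Lemma 5 gives a point of $[-4R,4R]$ where $|F|\ge c_0a$. Since $|F'|\le ga\|\psi'\|_\infty/s$, some grid point has $|F|\ge c_0a/2\ge2c_1\kappa$. By (5), condition (c) fails there.

*Value at a fixed $\theta$.* The mass outside the ball is $o(\kappa)$, so (a) holds for large $n$. The densities of the projections $v^\top X_1$ are uniformly bounded, so the other means are $O(s)$. As $1/t=o(s)$, (b) holds. Formula (6), which holds for every $v$, gives $|F|=O(s^{J+1})=o(\kappa)$ uniformly in $(v,u)$. With (5), this proves (c).

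*Sample averages.* Given the latent partition, the average of the $h(X_i)$ has mean $p$ computed with the weights $N_l/n$. Its terms are independent, and their average variance is at most $p(1-p)$. By Bernstein's inequality, it deviates from $p$ by more than $\Delta_t(p)$ with probability at most

$$2\exp\{-3n/(8t)\}=2\exp\{-\tfrac38\log^2n\}.$$

A union bound over the queries proves (1). The same inequality without conditioning proves the last assertion. □

## B Lemmas

**Lemma 1.** *Let $m>d$. Let $V$ be a uniformly distributed $m\times(m-d)$ matrix with orthonormal columns in $\mathbf 1^\perp$, independent of the $d\times m$ matrix $\Gamma$. There is a random pair $(\mu,\Sigma)$, with $\Sigma$ singular, such that the columns of $Y=\Gamma(I-VV^\top)$ have the joint law of $m$ conditionally independent draws from $\mathcal N(\mu,\Sigma)$.*

*Proof.* Let the columns of $H$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^m$. The matrix $\Pi=I-H^\top VV^\top H$ is a uniformly distributed orthogonal projection of rank $d-1$ in $\mathbb R^{m-1}$. Let $E=(I_d\ \ 0)$, of size $d\times(m-1)$. Then

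$$\big(Y\mathbf 1/\sqrt m,\ YH\big)\overset{\text{law}}=(\xi,\ E\Gamma'\Pi),$$

where $\xi\sim\mathcal N(0,I_d)$, the matrix $\Gamma'$ is square standard Gaussian of order $m-1$, and $\xi,\Gamma',\Pi$ are independent.

The law of $\Gamma'\Pi$ is invariant under left and right multiplication by orthogonal matrices. Such a law is determined by the law of the singular values, so it is invariant under transposition. Thus $\Gamma'\Pi$ has the law of $\Pi\Gamma'$. Given $\Pi$, the columns of $E\Pi\Gamma'$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=E\Pi E^\top$. This matrix has rank at most $d-1$ and satisfies $0\preceq\Sigma\preceq I_d$.

Given $\Sigma$, draw $\mu\sim\mathcal N(0,(I_d-\Sigma)/m)$, and let $Y'$ have $m$ conditionally i.i.d. $\mathcal N(\mu,\Sigma)$ columns. Given $(\mu,\Sigma)$, the vector $Y'\mathbf 1/\sqrt m$ is $\mathcal N(\sqrt m\mu,\Sigma)$ and is independent of $Y'H$, whose columns are i.i.d. $\mathcal N(0,\Sigma)$. After integrating out $\mu$, this vector is $\mathcal N(0,I_d)$ and is independent of $(\Sigma,Y'H)$.

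Hence $(Y'\mathbf 1/\sqrt m,Y'H)$ and $(Y\mathbf 1/\sqrt m,YH)$ have the same law. Since $(\mathbf 1/\sqrt m,\ H)$ is an orthogonal matrix, so do $Y'$ and $Y$. □

**Lemma 2.** *Let $B_n$ be valid, with $m$ fixed. Let $f'$ be a mixture of $g-1$ Gaussians, and let $\nu$ be a nonsingular Gaussian law with smallest covariance eigenvalue at most $b$. Permute uniformly $m$ independent draws from $\nu$ and $n-m$ independent draws from $f'$. On this sample, $\mathbb P(B_n>b)\le\alpha+\varepsilon_n$, where $\varepsilon_n\to0$ depends only on $m$ and the weights of $f'$.*

*Proof.* Let $\varepsilon_n$ be the probability that some component of $f'$ generates fewer than $m$ of the $n-m$ draws. Apply (1) to $(1-x)f'+x\nu$ and let $x\to0$ with $n$ fixed. Given $\mathcal Z_m$, the probability that $N_g=m$ tends to one. So the conditional law of the sample converges in total variation to the law in the statement, conditioned on an event of probability $1-\varepsilon_n$. Under this limit, $B_n>b$ has probability at most $\alpha$. □

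The next lemma adapts the Fourier search of Goldreich–Levin and Kushilevitz–Mansour [19]. A search-to-decision reduction for planted $k$-SUM appears in [1]. We prove the version needed here, which allows an arbitrarily small constant advantage.

**Lemma 3.** *Fix $k$ and $\varepsilon>0$. Let $S$ be a random $k$-subset of $\{1,\dots,n\}$ with any law, and let $a\in\mathbb Z_M^n$ be uniform subject to $\sum_{i\in S}a_i=0$. Suppose that a randomized test returns $1$ on $a$ and on a uniform list with probabilities differing by at least $\varepsilon$. Then, for large $n$, the set $S$ can be recovered with probability at least $c(k,\varepsilon)>0$, using $O(\log^2n)$ calls to the test and $n(\log(nM))^{O(1)}$ further operations.*

*Proof.* For $z\in\{-1,1\}^n$, resample uniformly the entries $a_i$ with $z_i=-1$, and let $F_a(z)$ be the probability that the test then returns $1$. With $z$ uniform, put $\hat F_a(I)=\mathbb E_z[F_a(z)\prod_{i\in I}z_i]$.

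Given $S$ and $z$, the modified list has the planted law if $z_i=1$ for all $i\in S$, and is uniform otherwise. Therefore $|\mathbb E\hat F_a(S)|\ge2^{-k}\varepsilon$. Put $\varepsilon'=2^{-k-1}\varepsilon$. Since $|\hat F_a(S)|\le1$, we have $|\hat F_a(S)|\ge\varepsilon'$ with probability at least $\varepsilon'$. Work on this event.

For $G\subset\{1,\dots,n\}$, define

$$\Lambda(G)=\sum_{I\cap G\ne\emptyset}2^{-|I|}\hat F_a(I)^2=\mathbb E[F_a(z)F_a(z')]-\mathbb E[F_a(z)F_a(z'')].$$

Here $z'$ resamples each coordinate of $z$ with probability $1/2$, and $z''$ additionally resamples all coordinates in $G$. If $G$ meets $S$, then $\Lambda(G)\ge\omega:=2^{-k}\varepsilon'^2$. For pairwise disjoint sets $G$, Parseval's identity gives

$$\sum_G\Lambda(G)\le\sum_I|I|2^{-|I|}\hat F_a(I)^2\le1.$$

By Hoeffding's inequality, $O(\log n)$ calls estimate any $\Lambda(G)$ within $\omega/3$, except with probability $n^{-2}$.

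Bisect $\{1,\dots,n\}$ repeatedly, keeping the intervals whose estimate is at least $2\omega/3$. Abort if more than $3/\omega$ intervals survive at one level. When all estimates are accurate, the search does not abort and keeps every interval meeting $S$. After $\lceil\log_2n\rceil$ levels, at most $3/\omega$ indices remain, and they include $S$. Return a uniformly chosen $k$-subset of them. □

**Lemma 4.** *Let $2\sigma^2<\lambda(\theta^0)$ and $0<\tau\le\sigma$. Draw $(v,u)$ uniformly in $\mathbb S^{d-1}\times[-\sigma,\sigma]$, and put $\nu=\mathcal N\big(uv,\ \sigma^2(I-vv^\top)+\tau^2I\big)$. For every measurable $h:\mathbb R^d\to[0,1]$,*

$$\mathbb E\Big(\int h\,d\nu\Big)^{d+1}\le C\Big(\int hf_0\Big)^d,$$

*where $C$ depends only on $\theta^0$ and $\sigma$.*

*Proof.* Let $\mathcal RF(v,u)$ be the integral of $F$ over the hyperplane $\{x:v^\top x=u\}$. The inequality of Oberlin and Stein [20] states that

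$$\|\mathcal RF\|_{L^{d+1}(\mathbb S^{d-1}\times\mathbb R)}\le C_d\|F\|_{L^{(d+1)/d}(\mathbb R^d)}.$$

Take $F(x)=e^{-\|x\|^2/(2\sigma^2)}\,\mathbb Eh(x+\tau\xi)$, with $\xi\sim\mathcal N(0,I_d)$. On the hyperplane, $\|x-uv\|^2=\|x\|^2-u^2$. Hence $\int h\,d\nu\le C\,\mathcal RF(v,u)$. Since $0\le F\le1$,

$$\mathbb E\Big(\int h\,d\nu\Big)^{d+1}\le C\Big(\int F^{(d+1)/d}\Big)^d\le C\Big(\int F\Big)^d.$$

Finally, $\int F$ is a constant times the mean of $h$ under $\mathcal N(0,(\sigma^2+\tau^2)I)$. The density of that law is at most $Ce^{-\|x\|^2/(4\sigma^2)}$, which is at most $C'f_0(x)$ by the choice of $\sigma$. □

**Lemma 5.** *For an integer $J\ge1$, let $\psi=\varphi^{(J)}/\|\varphi^{(J)}\|_\infty$ on $\mathbb R$. There is $c_0=c_0(g,J)>0$ such that, for all real $b_l$, all $\sigma_l>0$ and all $0\le a_l\le a_1$,*

$$\max_{|u-b_1|\le\sigma_1}\Big|\sum_{l=1}^ga_l\,\psi\Big(\frac{u-b_l}{\sigma_l}\Big)\Big|\ge c_0a_1.$$

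*Proof.* Normalize $a_1=\sigma_1=1$ and $b_1=0$. Suppose that the maximum tends to zero along a sequence of parameters. Pass to a subsequence along which all of $a_l$, $b_l$, $\sigma_l$ and $b_l/\sigma_l$ converge in the extended real line.

If $\sigma_l\to0$, term $l$ tends to zero at all but at most one point. If $\sigma_l\to\infty$, it tends to a constant. Otherwise it tends to zero or to a term of the same form. The first term does not change.

It follows that $G^{(J)}$ is constant almost everywhere on $[-1,1]$, for some nonzero positive combination $G$ of Gaussian densities. By analyticity, $G$ is a polynomial on $\mathbb R$. This is impossible, since $G$ is nonzero and vanishes at infinity. □
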